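# The Critical Discount Factor of Fitted Value Iteration in $L^p$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the stability of fitted value iteration depends on the exponent $p$ of the fitting loss when nothing is assumed about the inherent Bellman error. With least squares and on-policy sampling, the iteration is stable for every discount factor. We show that no other convex loss has this property. For $L^p$ fits over convex function spaces we determine the exact critical discount factor, the exact worst-case rate of convergence or divergence, and the best constant multiplying the approximation error of the optimal value function. The results cover control and any amount of one-step distribution shift, and they give finite-time bounds for the sampling based algorithm. The worst cases are deterministic cycles with one linear feature. In particular, on-policy fitting with the absolute or Huber loss can diverge for every discount factor above $1/2$. Under any distribution shift, some $p>2$ has a larger stability region than least squares.

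## 1. Introduction

This paper is about the choice of loss in *fitted value iteration* (FVI). The algorithm approximates the optimal value function $V^*$ of a discounted Markovian Decision Problem (MDP) by repeatedly applying the Bellman operator $T$ and fitting the result within a function space $\mathcal F$. Szepesvári and Munos (2005) allow the fit to minimize the $L^p(\mu)$ error for any $p\ge1$. Their bounds, like those of Munos and Szepesvári (2008), have the same form for all $p$. They require a small *inherent Bellman error*: every $TV$ with $V\in\mathcal F$ must be close to $\mathcal F$.

For $p=2$ this requirement can sometimes be dropped. If $\mu$ is stationary for the evaluated policy and $\mathcal F$ is linear, the iteration converges for every discount factor $\gamma<1$. Its limiting error is at most $(1-\gamma^2)^{-1/2}$ times the distance from $V^*$ to $\mathcal F$ (Tsitsiklis & Van Roy, 1997; 1999). The classical examples of divergence use off-policy sampling or a nonlinear space (Tsitsiklis & Van Roy, 1996; 1997). We ask what becomes of this guarantee when $p\neq2$, and which $p$ is the most stable.

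Later work on optimal approximation factors (Mou et al., 2020; Amortila et al., 2023) and on reweighting (van der Laan & Kallus, 2026) does not treat $L^p$ fits. Szita and Lőrincz (2008) examine whether various projections are non-expansions, as the argument of Gordon (1995) requires. Patterson et al. (2022) study absolute and Huber Bellman errors. The closest work is that of Yang et al. (2026), who note that $L^p$ projections need not be non-expansive and illustrate the loss of contraction numerically. To our knowledge, neither the stability threshold nor the optimal error constant was known for any $p\ne2$.

Our threshold involves a constant computed by Franchetti (1990). Its role as the largest norm of a metric projection in $L^p$ is known in approximation theory (see also Mazzone, 1999). One expansive fit does not imply divergence, because the Bellman operator must reproduce the bad target at every step. We show that a deterministic cycle can do so with arbitrarily small loss in the constant. We also prove a sharp inequality for misspecified fits, which takes over the role of the Pythagorean theorem.

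## 2. Outline of the Algorithm, Results

A *run of exact FVI* is a sequence with $V_0\in\mathcal F$ and
$$V_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\|f-TV_k\|_{p,\mu}.$$
*Sampling based FVI* draws independent states $X_1,\dots,X_N$ from $\mu$. For each $X_i$ and each action $a$ it simulates $M$ independent pairs $(R^{i,a}_j,Y^{i,a}_j)$ of rewards and next states. It then sets
$$\hat V_i=\max_a\frac1M\sum_{j=1}^M\big[R^{i,a}_j+\gamma V_k(Y^{i,a}_j)\big],\qquad
V_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i=1}^N|f(X_i)-\hat V_i|^p .$$
The *single-sample* variant reuses one sample, and the *multi-sample* variant redraws it at each iteration. We assume that minimizers exist. Ties may be broken arbitrarily.

Suppose that one transition can inflate $\mu$ by at most a factor $c\ge1$. Our main result is that the critical discount factor of FVI over convex spaces is
$$\Gamma(p,c)=\gamma_p\,c^{-1/p},$$
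where $1/\gamma_p$ is the norm of the centering map $X\mapsto X-\mathbb EX$ on $L^p$. Below this value, the error of FVI is controlled by the approximation error of $V^*$ alone. Above it, FVI can diverge even if $V^*\in\mathcal F$.

*Table 1.* The critical discount factor $\Gamma(p,c)$.

| | $p=1$ | $4/3$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $c=1$ | 0.500 | 0.825 | 0.913 | 1 | 0.913 | 0.825 |
| $c=2$ | 0.250 | 0.491 | 0.575 | 0.707 | 0.724 | 0.694 |
| $c=4$ | 0.125 | 0.292 | 0.362 | 0.500 | 0.575 | 0.584 |

## 3. Preliminaries

The MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. The random rewards are bounded in absolute value by $\hat R_{\max}$ and have mean $r(x,a)$. The Bellman operator is
$$(TV)(x)=\max_{a}\Big\{r(x,a)+\gamma\int V(y)P(dy|x,a)\Big\},$$
and $V^*$ is its fixed point. A deterministic stationary policy $\pi$ has kernel $P^\pi$, evaluation operator $T^\pi$ and value function $V^\pi$. It is *greedy* for $V$ if $T^\pi V=TV$.

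The space $\mathcal F$ consists of bounded measurable functions. For $1\le p<\infty$ we write
$$\|f\|=\|f\|_{p,\mu}=\Big(\int|f|^pd\mu\Big)^{1/p},\qquad E_p(V^*;\mathcal F)=\inf_{f\in\mathcal F}\|f-V^*\| .$$
For a random variable $Z$, let $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Let $\psi(s)=|s|^{p-1}\operatorname{sgn}s$, with $\psi(0)=0$.

**Assumption B [One-step shift].** For every deterministic stationary policy $\pi$, $\ \mu P^\pi\le c\mu$.

This $c$ is the coefficient $c(1)$ in Assumption A2 of Szepesvári and Munos (2005), with initial distribution $\mu$. Their Assumption A1, $P^\pi(\cdot|x)\le C\mu$, implies B with $c=C$. With one action, $c=1$ means that $\mu$ is stationary, so we call $c=1$ the *on-policy* case.

Put $\beta=\gamma c^{1/p}$. Given $V$ and $V'$, let $\pi(x)$ maximize $\int|V-V'|\,dP(\cdot|x,a)$ over $a$. Then $|TV-TV'|\le\gamma P^\pi|V-V'|$, so Jensen's inequality and B give
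$$\|TV-TV'\|\le\beta\|V-V'\| .\tag{3.1}$$
The same bound holds for each $T^\pi$.

Let $C_p$ be the least constant such that $\|X-\mathbb EX\|_p\le C_p\|X\|_p$ for all real random variables $X\in L^p$, and put $\gamma_p=1/C_p$. We use the following published facts (Franchetti, 1990; Móri, 2009; Pinelis, 2013). First, $C_1=2$. Second, for $p>1$ and $1/p+1/q=1$,
$$C_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.\tag{3.2}$$
Third, $C_2=1$, $C_p>1$ for $p\ne2$, and
$$C_p^p\sim 2^p/\sqrt{8ep}\qquad(p\to\infty).\tag{3.3}$$

## 4. The Error of a Single Fit

For $0<b<\gamma_p$ define
$$\kappa_p(b)=\inf\big\{\mathbb EZ:\ \|Z\|_p=1,\ \|Z-t\|_p\le b\text{ for some constant }t\ge0\big\}.\tag{4.1}$$
We call such a $Z$ *feasible for $b$*. Only three moments of $Z$ appear in (4.1). By Carathéodory's theorem, it is therefore enough to consider variables with at most four values.

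**Lemma 4.1.** *The function $\kappa_p$ is continuous and non-increasing, with values in $(0,1]$. We have $\kappa_1(b)=1-2b$ and $\kappa_2(b)=\sqrt{1-b^2}$. For $p\ne2$,*
$$\frac{\gamma_p-b}{\gamma_p}\le\kappa_p(b)\le\frac{\gamma_p-b}{1-\gamma_p}.\tag{4.2}$$

The next lemma bounds the distance from a fit to a reference function $v$. It does not involve the error of approximating the target $u$.

**Lemma 4.2.** *Let $\nu$ be a probability measure, $\mathcal F\subset L^p(\nu)$ a convex set, and $u,v\in L^p(\nu)$. Let $w$ minimize $\|f-u\|_{p,\nu}$ over $f\in\mathcal F$. For every $0<b<\gamma_p$,*
$$\|w-v\|_{p,\nu}\le\max\Big\{\frac{\|u-v\|_{p,\nu}}{b},\ \frac{\inf_{f\in\mathcal F}\|f-v\|_{p,\nu}}{\kappa_p(b)}\Big\}.$$
*In particular, if $v\in\mathcal F$ then $\|w-v\|_{p,\nu}\le\|u-v\|_{p,\nu}/\gamma_p$.*

## 5. Main Results

**Theorem 5.1.** *Let Assumption B hold and let $\mathcal F$ be convex. Every run of exact FVI satisfies the following.*

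*(a) If $V^*\in\mathcal F$, then $\|V_k-V^*\|\le(\beta/\gamma_p)^k\|V_0-V^*\|$.*

*(b) If $\beta<\gamma_p$, then*
$$\limsup_{k\to\infty}\|V_k-V^*\|\le\frac{E_p(V^*;\mathcal F)}{\kappa_p(\beta)} .$$

Neither constant can be improved, even on very simple problems. A *cycle instance* has states $1,\dots,n$, deterministic rewards, and one action, which moves $i$ to $i+1$ and $n$ to $1$. Its sampling distribution is $\mu(i)\propto c^{-i}$, and its function space is a line $\mathcal F=\{\theta\phi:\theta\in\mathbb R\}$. Assumption B holds because $\mu(i)=c\mu(i+1)$ for $i<n$ and $\mu(n)\le\mu(1)$.

**Theorem 5.2.** *Fix any $p\ge1$, $c\ge1$ and $\gamma\in(0,1)$.*

*(a) For each $0<\Lambda<\beta/\gamma_p$ there is a cycle instance with $V^*\in\mathcal F$ and $\phi\ne0$ in which every run of exact FVI satisfies*
$$\|V_k-V^*\|\ge\Lambda^k\|V_0-V^*\| .\tag{5.1}$$
*There is also an $\omega>0$ with the following property for all $N$ and $M$. The single-sample variant satisfies (5.1) for all $k$ with probability at least $1-e^{-\omega N}$. The multi-sample variant satisfies it for all $k\le K$ with probability at least $1-Ke^{-\omega N}$.*

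*(b) Suppose that $\beta<\gamma_p$ and $0<A<1/\kappa_p(\beta)$, or that $\beta\ge\gamma_p$ and $0<A<\infty$. Then some cycle instance has a constant run $V_k=V_0$ with $\|V_0-V^*\|>A\,E_p(V^*;\mathcal F)$.*

Thus a bound on the limiting error by a fixed multiple of $E_p(V^*;\mathcal F)$ exists if and only if $\gamma<\Gamma(p,c)$. Near the threshold, the best multiple has order $(\gamma_p-\beta)^{-1/2}$ for $p=2$ and order $(\gamma_p-\beta)^{-1}$ for every other $p$.

Damping does not remove the divergence. The proof of (a) shows that, starting from $\theta\phi$ with $\theta>0$, the fitting loss strictly decreases in the new coefficient all the way up to $\Lambda\theta$. When $\Lambda>1$, a gradient step or an average with the previous iterate therefore also moves away from $V^*$. Restricting $\theta$ to a bounded interval drives it to the endpoint.

Below the threshold the iterates stay bounded, but they need not converge, however small $\gamma$ is. So the usual argument, which shows that the fitted operator is a contraction, cannot give Theorem 5.1.

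**Proposition 5.3.** *For every $p>1$ with $p\ne2$ and every $0<\gamma<\gamma_p$, there is an on-policy cycle instance with four states in which exact FVI has a run of period two.*

### 5.1. Finite-Time Bounds

Let the members of $\mathcal F$ be bounded by some $V_{\max}\ge\hat R_{\max}/(1-\gamma)$. Let $\mathcal N(s)$ be the supremum, over probability measures $\nu$, of the least number of $L^1(\nu)$ balls of radius $s$ centered in $\mathcal F$ that cover $\mathcal F$. We assume that $\mathcal N(s)$ is finite and that suprema over $\mathcal F$ are measurable.

**Theorem 5.4.** *Let Assumption B hold and let $\mathcal F$ be convex. Let $\beta<b<\gamma_p$, $0<\epsilon\le V_{\max}$ and $0<\delta<1$. Put $D=2V_{\max}$ and*
$$\eta=\epsilon\min\Big\{\frac{b-\beta}6,\frac{\kappa_p(b)}4\Big\},\qquad s=\frac{\eta^p}{8p|\mathcal A|D^{p-1}},\qquad K=\Big\lceil\frac{\log(2D/\epsilon)}{\log(b/\beta)}\Big\rceil .$$
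*Suppose that*
$$N\ge128\Big(\frac D\eta\Big)^{2p}\log\frac{24K\mathcal N(s)}\delta,\qquad M\ge128\Big(\frac D\eta\Big)^2\log\frac{24KN|\mathcal A|\mathcal N(s)}\delta .$$
*Then, for either variant, with probability at least $1-\delta$,*
$$\|V_K-V^*\|\le\frac{E_p(V^*;\mathcal F)}{\kappa_p(b)}+\epsilon .$$
*Moreover, any policy $\pi_K$ greedy for $V_K$ satisfies $\|V^*-V^{\pi_K}\|\le\frac{2\beta}{1-\beta}\|V_K-V^*\|$.*

Taking $b$ close to $\beta$ brings the leading constant arbitrarily close to the optimal one of Theorem 5.1.

### 5.2. The Most Stable Exponent

Raising $p$ above $2$ weakens the effect of distribution shift but makes the fit more expansive. The two effects balance at a finite exponent.

**Corollary 5.5.** *For $c=1$, the unique maximizer of $\Gamma(\cdot,c)$ is $p=2$. For every $c>1$, the maximum is attained and exceeds $1/2$, and every maximizer $p^*$ satisfies $p^*>2$. As $c\to\infty$,*
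$$p^*\sim\frac{c^2}8,\qquad\Gamma(p^*,c)=\frac12+\frac{2+o(1)}{c^2}.$$

### 5.3. Other Losses

Value-based algorithms also use the Huber loss (Mnih et al., 2015), the quantile loss (Dabney et al., 2018) and the expectile loss (Kostrikov et al., 2022). Our constructions apply to FVI with these losses.

Let $\ell:\mathbb R\to[0,\infty)$ be convex and vanish exactly at $0$. Let $V_{k+1}$ minimize $\int\ell(TV_k-f)\,d\mu$ over $\mathcal F$. Call $\ell$ *safe at $\gamma$* if every run converges to $V^*$ on the support of $\mu$ whenever $\mathcal X$ is finite, $c=1$, and $\mathcal F$ is convex and contains $V^*$. For $\tau\in(0,1)$, let $w_\tau(s)$ equal $\tau$ for $s\ge0$ and $1-\tau$ for $s<0$.

**Theorem 5.6.** *(a) A loss is safe at every $\gamma\in(0,1)$ if and only if it is a multiple of $s^2$.*

*(b) Each loss below is safe when $\gamma$ is less than its threshold. When $\gamma$ exceeds the threshold, some on-policy cycle instance with $V^*\in\mathcal F$ has a run that diverges geometrically.*

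| Loss | Threshold |
|---|---|
| Any even Lipschitz loss (absolute, Huber, log-cosh) | $1/2$ |
| Quantile loss $w_\tau(s)\lvert s\rvert$ | $\min(\tau,1-\tau)$ |
| Expectile loss $w_\tau(s)s^2$ | $2\sqrt{\tau(1-\tau)}$ |

It is well known that such losses do not estimate the mean of a noisy target. That is not the cause of failure here, since cycle instances have no noise.

## 6. Numerical Example

Consider a cycle of three states with zero rewards, uniform $\mu$ and feature $\phi=(4,6,9)$. Then $V^*=0\in\mathcal F$ and $T(\theta\phi)=\gamma\theta\,(6,9,4)$.

Least squares gives $\theta_{k+1}=\frac67\gamma\theta_k$. The absolute loss of the candidate $\lambda\phi$ is proportional to
$$10\,\big|\lambda-\tfrac32\gamma\theta_k\big|+9\,\big|\lambda-\tfrac49\gamma\theta_k\big|,$$
so it gives $\theta_{k+1}=\frac32\gamma\theta_k$. For the Huber loss, whose derivative is the residual clipped to $[-1,1]$, the first-order condition gives $\theta_{k+1}=\frac32\gamma\theta_k-\frac3{16}$ whenever $\gamma\theta_k\ge0.3$.

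*Table 2.* The coefficient $\theta_k$ for $\gamma=0.9$ and $\theta_0=1$, evaluated from these recursions.

| $k$ | Squared | Huber | Absolute |
|---|---|---|---|
| 5 | 0.273 | 2.62 | 4.48 |
| 10 | 0.075 | 9.87 | 20.1 |
| 20 | 0.006 | 188 | 404 |

The feature rises in two small steps and falls in one large step. The fall is the only transition that pulls $\theta$ down, and a robust loss limits its influence as it would that of an outlier.

## 7. Conclusions

We determined when FVI with $L^p$ fits over a convex space is stable without any assumption on the inherent Bellman error. The threshold, the geometric rate and the approximation constant are exact for all $p$, $c$ and $\gamma$. On-policy stability at every discount factor turns out to characterize the squared loss.

These are worst-case results. The condition $\gamma<\Gamma(p,c)$ is restrictive when $c$ is large, and a particular MDP may well be stable beyond it. We have not determined the thresholds under further restrictions, such as a prescribed mixing time or a prescribed constant in Assumption A1.

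## 8. Appendix

### 8.1. Proof of Lemma 4.1

Monotonicity and $\kappa_p\le1$ are immediate from (4.1).

*Lower bound.* Let $Z$ be feasible for $b$ with constant $t$, and put $m=\mathbb EZ$. The definition of $C_p$, applied to $Z-t$, gives $\|Z-m\|_p\le b/\gamma_p<1$. The convex function $s\mapsto\|Z-s\|_p$ is thus below $1$ at both $m$ and $t$, and equals $1$ at $0$. So $0$ does not lie between $m$ and $t\ge0$, which forces $m>0$. Now $1\le\|Z-m\|_p+m$ gives $m\ge1-b/\gamma_p$. This argument is valid for all $p$.

For $p=2$ we have $1-m^2=\operatorname{Var}Z\le b^2$, and equality is possible with $t=m$. Hence $\kappa_2(b)=\sqrt{1-b^2}$.

*Upper bound.* Let $p\ne2$. By the definition of $C_p$, there are $Z_0$ and $t_0$ such that $\mathbb EZ_0=0$, $\|Z_0\|_p=1$, and $g=\|Z_0-t_0\|_p\in[\gamma_p,1)$ is arbitrarily close to $\gamma_p$. After a change of sign, $t_0>0$. Also $t_0=|\mathbb E(Z_0-t_0)|\le g$.

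The convex function $s\mapsto\|Z_0+s\|_p$ equals $g$ at $-t_0$ and $1$ at $0$. For $s\ge0$ it is therefore at least $1+s(1-g)/g$. Hence it equals $g/b$ at some $s$ with
$$0<s\le\frac{g(g-b)}{b(1-g)}.$$
The variable $Z=(b/g)(Z_0+s)$ is feasible for $b$, with $t=(b/g)(t_0+s)$, and $\mathbb EZ\le(g-b)/(1-g)$. Letting $g\to\gamma_p$ proves (4.2). For $p=1$, both sides of (4.2) equal $1-2b$.

*Continuity.* Let $b<b'<\gamma_p$ and $e=(b'-b)/(1-b)$, so that $b'-e=b(1-e)$. Let $Z$ be feasible for $b'$ with constant $t$, and put $Z'=Z-(e/b')(Z-t)$. Then $\|Z'-Z\|_p\le e$ and
$$\|Z'-t\|_p\le b'-e\le b\|Z'\|_p .$$
So $Z'/\|Z'\|_p$ is feasible for $b$. It follows that $\kappa_p(b')\le\kappa_p(b)\le(\kappa_p(b')+e)/(1-e)$. ∎

### 8.2. Proof of Lemma 4.2

Norms of functions in this proof are those of $L^p(\nu)$. Translate so that $v=0$. We may assume $\|u\|<b\|w\|$, since otherwise the claim holds. Rescale so that $\|w\|=1$. We must show that $\|f\|\ge\kappa_p(b)$ for every $f\in\mathcal F$.

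For $p=1$ this follows from
$$1\le\|u\|+\|w-u\|\le\|u\|+\|f-u\|\le2b+\|f\|.$$

Let $p>1$. Put $\xi=w-u$ and $t=\|\xi\|>0$. Differentiating the loss along the segment from $w$ to $f$ gives $\int\psi(\xi)(f-w)\,d\nu\ge0$. By Hölder's inequality,
$$t^{1-p}\int\psi(\xi)\,w\,d\nu\le\|f\| .\tag{8.1}$$
It remains to show that the left side is at least $\kappa_p(b)$. This step uses only $\|w\|=1$ and $\|w-\xi\|<b$.

Suppose first that $\xi$ vanishes nowhere. Under the probability measure $t^{-p}|\xi|^p\,d\nu$, the variable $Z=tw/\xi$ satisfies
$$\|Z\|_p=\|w\|=1,\qquad\|Z-t\|_p=\|w-\xi\|<b,\qquad\mathbb EZ=t^{1-p}\int\psi(\xi)\,w\,d\nu .$$
The required bound now follows from (4.1). In general, apply this argument to $\xi+\varepsilon\,\mathbb I\{\xi=0\}$ and let $\varepsilon\downarrow0$, using the continuity of $\psi$.

The last assertion of the lemma follows by letting $b\uparrow\gamma_p$. ∎

### 8.3. Proof of Theorem 5.1

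Put $e_k=\|V_k-V^*\|$ and $d=E_p(V^*;\mathcal F)$. Apply Lemma 4.2 with $u=TV_k$ and $v=V^*$. By (3.1), $\|u-v\|\le\beta e_k$. The last assertion of the lemma gives (a).

For (b), take $\beta<b<\gamma_p$. The lemma and induction give
$$e_k\le\max\{(\beta/b)^ke_0,\ d/\kappa_p(b)\}.$$
Let $k\to\infty$, and then let $b\downarrow\beta$, using the continuity of $\kappa_p$. ∎

### 8.4. Proof of Theorem 5.2

The next lemma realizes any configuration from (4.1), in the limit, by a function on a cycle and its own shift.

**Lemma 8.1.** *Let $c\ge1$ and $b,t>0$, and let $Z\in L^p$ satisfy $\|Z-t\|_p=b\|Z\|_p$. There is a sequence of cycles, with weights $\mu(i)\propto c^{-i}$, and functions $h$ on them such that $\xi=h-bc^{-1/p}Ph$ satisfies*
$$\|h\|\to\|Z\|_p,\qquad\|\xi\|\to t,\qquad\int\psi(\xi)\,h\,d\mu\to t^{p-1}\mathbb EZ .$$

*Proof.* Let $G(x,y)$ be any one of $|x|^p$, $|x-y|^p$ and $\psi(x-y)x$. Each satisfies $G(sx,sy)=|s|^pG(x,y)$ for all real $s$. We construct $h$, independently of $G$, so that
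$$\int G(h,bc^{-1/p}Ph)\,d\mu\to\mathbb E\,G(Z,Z-t).$$
By Carathéodory's theorem we may assume that $Z$ takes finitely many values $z_j$, with probabilities $\nu_j>0$. Put
$$G_j=G(z_j,z_j-t),\qquad \Delta_j=|z_j-t|^p-b^p|z_j|^p .$$
By hypothesis $\sum_j\nu_j\Delta_j=0$. Let $S=\sum_{\Delta_j>0}\nu_j\Delta_j=\sum_{\Delta_l<0}\nu_l|\Delta_l|$.

Define the *score* of a finite string $y$, extended by zeros on both sides, as $\sum_iG(y_i,by_{i+1})$. We build strings indexed by an integer $m\to\infty$.

*Tents.* Take a pair $(j,l)$ with $\Delta_j>0>\Delta_l$. The numbers
$$a=\frac{bz_j}{z_j-t},\qquad d=\frac{z_l-t}{bz_l}$$
are well defined and have modulus less than $1$. Consider the string $(a^m,\dots,a,1,d,\dots,d^m)$. For $0\le i<m$,
$$(a^{i+1},ba^i)=\frac{ba^i}{z_j-t}\,(z_j,z_j-t),\qquad(d^i,bd^{i+1})=\frac{d^i}{z_l}\,(z_l,z_l-t).$$
The two end terms, $G(0,ba^m)$ and $G(d^m,0)$, tend to zero. Summing the geometric series shows that the score tends to
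$$b^p\Big(\frac{G_j}{\Delta_j}+\frac{G_l}{|\Delta_l|}\Big).$$
Multiply the string by $\big(\nu_j\Delta_j\,\nu_l|\Delta_l|/(b^pS)\big)^{1/p}$. The limiting scores of all these scaled tents then sum to $\sum_{\Delta_j\ne0}\nu_jG_j$. If $S=0$ there are no tents.

*Plateaus.* If $\Delta_j=0$, then $z_j\ne0$ and $d=(z_j-t)/(bz_j)=\pm1$. The string $(\nu_j/m)^{1/p}z_j\,(1,d,\dots,d^m)$ has score $\nu_jG_j+O(1/m)$.

Concatenate all the strings, placing a zero before each. This gives a cyclic sequence $y_1,\dots,y_n$ with $y_{n+1}=y_1=0$ and
$$\sum_{i=1}^nG(y_i,by_{i+1})\to\sum_j\nu_jG_j .$$
Set $h(i)=\mu(i)^{-1/p}y_i$. Then $\mu(i)^{1/p}c^{-1/p}(Ph)(i)=y_{i+1}$ for every $i$. For $i<n$ this uses $\mu(i)=c\mu(i+1)$, and for $i=n$ both sides vanish. By homogeneity,
$$\int G(h,bc^{-1/p}Ph)\,d\mu=\sum_{i=1}^nG(y_i,by_{i+1}).\qquad∎$$

*Proof of part (a).* Put $b=\beta/\Lambda>\gamma_p$. By the definition of $C_p$, there are a mean-zero $Z$ and a $t\ge0$ with $\|Z-t\|_p<b\|Z\|_p$. Subtract a small positive constant from $Z$, so that $\mathbb EZ<0$ and the inequality remains strict. Then increase $t$ until equality holds.

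Since $bc^{-1/p}=\gamma/\Lambda$, Lemma 8.1 gives a cycle and a function $\phi=h$ with
$$\int\psi(\Lambda\phi-\gamma P\phi)\,\phi\,d\mu<0 .\tag{8.2}$$
Take zero rewards, so that $V^*=0$. By (8.2), the convex function $\lambda\mapsto\|\lambda\phi-\gamma P\phi\|^p$ has a negative subgradient at $\Lambda$. It is therefore strictly decreasing on $(-\infty,\Lambda]$, and all its minimizers are at least $\Lambda$. If $V_k=\theta_k\phi$ with $\theta_k\ne0$, then by homogeneity $\theta_{k+1}/\theta_k$ is such a minimizer. This proves (5.1).

The instance is deterministic, so $\hat V_i=(TV_k)(X_i)$ for every $M$. The same argument thus applies to every sample whose empirical distribution satisfies (8.2). The integrand of (8.2) is bounded and has negative mean. By Hoeffding's inequality, a sample fails to satisfy (8.2) with probability at most $e^{-\omega N}$ for some $\omega>0$. A union bound covers $K$ samples.

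*Proof of part (b).* By Lemma 4.1, $\kappa_p(b)\to0$ as $b\uparrow\gamma_p$. In either case of the statement we can therefore choose $b\le\beta$ with $b<\gamma_p$ and $\kappa_p(b)<1/A$. Take $Z$ feasible for $b$ with $0<\mathbb EZ<1/A$. Its constant $t$ is positive because $b<1$. Increase $t$, if necessary, until $\|Z-t\|_p=\beta$.

Lemma 8.1, applied with $\beta$ in place of $b$, gives a cycle and a function $h$ such that $\xi=h-\gamma Ph$ is nonzero and
$$0<m:=\|\xi\|^{1-p}\int\psi(\xi)\,h\,d\mu<\|h\|/A .$$
Put $v=-m\xi/\|\xi\|$ and $\phi=h+v$. Choose the rewards $r=v-\gamma Pv$, so that $V^*=v$. Then $T\phi=v+\gamma Ph$, and hence $\phi-T\phi=\xi$. Moreover,
$$\int\psi(\xi)\,\phi\,d\mu=m\|\xi\|^{p-1}-m\|\xi\|^{p-1}=0 .$$
So $0$ is a subgradient of $\lambda\mapsto\|\lambda\phi-T\phi\|^p$ at $\lambda=1$, and $V_k=\phi$ is a run. Since $0\in\mathcal F$,
$$\|\phi-V^*\|=\|h\|>Am=A\|V^*\|\ge A\,E_p(V^*;\mathcal F).\qquad∎$$

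### 8.5. Proof of Proposition 5.3

Let $L=2/\gamma$. Since $p\ne2$, there is a $\rho>0$ with $\rho^{p-2}=L^{-2}$. On the cycle with four states take
$$\phi=(1,-L,1,-L),\qquad r=(1,\rho,-1,-\rho).$$
Let $\Phi(\theta)$ be the minimizer over $\lambda$ of $\sum_i|\lambda\phi_i-r_i-\gamma\theta\phi_{i+1}|^p$. By strict convexity it is unique and continuous in $\theta$. A rotation by two states preserves $\phi$ and negates $r$, so $\Phi$ is odd.

No residual vanishes at $\lambda=\theta=0$. The implicit function theorem therefore gives
$$\Phi'(0)=\gamma\,\frac{\sum_i|r_i|^{p-2}\phi_i\phi_{i+1}}{\sum_i|r_i|^{p-2}\phi_i^2}=-\frac\gamma2\Big(L+\frac1L\Big)<-1 .$$
So $\Phi(\theta)<-\theta$ for small $\theta>0$.

Lemma 4.2 with $v=0$ gives $|\Phi(\theta)|\,\|\phi\|\le(\|r\|+\gamma\theta\|\phi\|)/\gamma_p$ for $\theta>0$. Since $\gamma<\gamma_p$, we have $\Phi(\theta)>-\theta$ for large $\theta$. Hence $\Phi(\theta)=-\theta$ for some $\theta>0$, and then $\Phi(-\theta)=\theta$. ∎

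### 8.6. Proof of Theorem 5.4

As in Szepesvári and Munos (2005), we use Pollard's inequality (Györfi et al., 2002, Theorem 9.1). Suppose that a class of functions takes values in an interval of length $L$, and that its empirical $L^1$ covering numbers at radius $t/8$ are at most $Q$. Then, with probability at least $1-8Q\exp(-nt^2/(128L^2))$, all its averages over $n$ i.i.d. points are within $t$ of their means.

Let $\|\cdot\|_N$ be the $L^p$ norm of the uniform distribution on the indices $1,\dots,N$. For one sample, consider the following events, each required to hold for all $f\in\mathcal F$:

1. For all $i$ and $a$, the average of $R_j^{i,a}+\gamma f(Y_j^{i,a})$ over $j$ is within $\eta$ of its conditional mean given $X_i$.
2. $\big|\,\|f-V^*\|_N^p-\|f-V^*\|^p\,\big|\le\eta^p$.
3. $\big|\,\|Tf-V^*\|_N^p-\|Tf-V^*\|^p\,\big|\le\eta^p$.

The functions in the first event take values in an interval of length $D$, and $s\le\eta/8$. Those in the other two take values in $[0,D^p]$. The map $z\mapsto|z|^p$ is $pD^{p-1}$-Lipschitz on $[-D,D]$. Also,
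$$\frac1N\sum_i|Tf-Tf'|(X_i)\le|\mathcal A|\,\|f-f'\|_{1,\nu},\qquad\nu=\frac1{N|\mathcal A|}\sum_{i,a}P(\cdot|X_i,a).$$
So $Q=\mathcal N(s)$ is admissible in all three cases. With a union bound over $(i,a)$ for the first, each event fails with probability at most $\delta/(3K)$. Thus, with probability at least $1-\delta$, all three hold for each of the at most $K$ samples used.

Put $e_k=\|V_k-V^*\|$, $d=E_p(V^*;\mathcal F)$ and $\kappa=\kappa_p(b)$. Since $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$, the events imply
$$\|\hat V-V^*\|_N\le\beta e_k+2\eta,\qquad\inf_{f\in\mathcal F}\|f-V^*\|_N\le d+\eta,\qquad e_{k+1}\le\|V_{k+1}-V^*\|_N+\eta .$$
Apply Lemma 4.2 in the norm $\|\cdot\|_N$. As $b\le1$ and $\kappa\le1$, it gives
$$e_{k+1}\le\max\Big\{\frac{\beta e_k+3\eta}b,\ \frac{d+2\eta}\kappa\Big\}.$$
Let $U=d/\kappa+\epsilon/2$. By the choice of $\eta$, both $(\beta U+3\eta)/b$ and $(d+2\eta)/\kappa$ are at most $U$. Induction gives $e_k\le(\beta/b)^kD+U$. The choice of $K$ now yields the first claim.

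For the second claim, write $\pi=\pi_K$ and
$$V^*-V^\pi=(TV^*-TV_K)+(T^\pi V_K-T^\pi V^\pi).$$
By (3.1), $\|V^*-V^\pi\|\le2\beta e_K+\beta\|V^*-V^\pi\|$, and $\beta<1$. ∎

### 8.7. Proof of Corollary 5.5

The case $c=1$ follows from $\gamma_p<1=\gamma_2$ for $p\ne2$. The same fact gives $\Gamma(p,c)<\Gamma(2,c)$ for all $p<2$ and $c\ge1$.

Let $H_s(\alpha)=(1-s)^{-1}\log(\alpha^s+(1-\alpha)^s)$ be the binary Rényi entropy. For $p>2$, formula (3.2) gives
$$\log\frac{\Gamma(p,c)}{\Gamma(2,c)}=\Big(1-\frac2p\Big)\Big(\frac{\log c}2-\max_\alpha\big[H_{q-1}(\alpha)-H_{p-1}(\alpha)\big]\Big).$$
As $p\downarrow2$, the continuous functions in square brackets decrease pointwise to zero on $[0,1]$. By Dini's theorem the convergence is uniform. So for $c>1$, some $p>2$ is strictly better than $p=2$.

Write $p=xc^2/8$. By (3.3),
$$\log\big(2\Gamma(p,c)\big)=\frac4{c^2}\cdot\frac{1+\log x+\varepsilon_p}{x},$$
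where $\varepsilon_p$ does not depend on $c$ and tends to $0$ as $p\to\infty$. For fixed $c$, this expression is positive for large $p$ and tends to zero. Since $\Gamma(\cdot,c)$ is continuous on $[2,\infty)$, its maximum is attained and exceeds $1/2$.

Finally, $\Gamma(p,c)>1/2$ forces $p>\log_2c$. On this range $\varepsilon_p\to0$ uniformly as $c\to\infty$, and positivity of the last display keeps $x$ bounded away from $0$. The function $(1+\log x)/x$ tends to $0$ at infinity and has its unique maximum, equal to $1$, at $x=1$. Both asymptotic formulas follow. ∎

### 8.8. Proof of Theorem 5.6

Let $\ell'$ denote any selection of subgradients of $\ell$. For $s\ne0$, $\ell'(s)$ is nonzero and has the sign of $s$.

*Part (a).* The squared loss is safe by Theorem 5.1(a). If $\ell$ is not a multiple of $s^2$, there are $x>0>y$ with $\ell'(x)/x\ne\ell'(y)/y$. On two states take $\mu=(\alpha,1-\alpha)$ and $\xi=(x,y)$, and write $\mu[\cdot]$ for integration.

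Both $\mu[\xi]$ and $\mu[\ell'(\xi)]$ are increasing affine functions of $\alpha$, and their zeros are distinct points of $(0,1)$. Choose $\alpha$ between the zeros, so that the two quantities have opposite signs. Put
$$m=\frac{\mu[\xi\,\ell'(\xi)]}{\mu[\ell'(\xi)]},\qquad\phi=m-\xi,\qquad\gamma=\frac m{m-\mu[\xi]} .$$
The numbers $m$ and $-\mu[\xi]$ have the same sign, so $0<\gamma<1$.

Let the rewards be zero, let the next state always have law $\mu$, and let $\mathcal F$ be the span of $\phi$. Then $c=1$, $V^*=0$ and $T\phi=\gamma\mu[\phi]=m$. Thus $T\phi-\phi=\xi$, and $\mu[\ell'(\xi)\phi]=0$ by the choice of $m$. So $V_k=\phi\ne V^*$ is a run.

*Part (b), safety.* Put $e=V_k-V^*$, $u=TV_k-V^*$ and $h=V_{k+1}-V^*$. Since $V^*\in\mathcal F$, we have $\mu[\ell(u-h)]\le\mu[\ell(u)]$. Also $|u|\le\gamma P^\pi|e|$ for some policy $\pi$, and $\mu P^\pi=\mu$.

For an even loss and $\gamma<1/2$, convexity gives
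$$\mu[\ell(h/2)]\le\tfrac12\mu[\ell(h-u)]+\tfrac12\mu[\ell(u)]\le\mu[\ell(u)]\le\mu[\ell(\gamma e)]\le2\gamma\,\mu[\ell(e/2)] .$$
For the quantile loss, subadditivity gives
$$\min(\tau,1-\tau)\,\mu[|h|]\le\mu[\ell(-h)]\le\mu[\ell(u-h)]+\mu[\ell(-u)]\le\mu[|u|]\le\gamma\,\mu[|e|] .$$
For the expectile loss, let $W$ be the function $w_\tau$ evaluated at $u-h$. Differentiate the loss along the segment from $V_{k+1}$ to $V^*$, and use $Wuh\le u^2/4+W^2h^2$. This gives
$$0\le\mu[W\cdot(u-h)\,h]\le\tfrac14\mu[u^2]-\tau(1-\tau)\mu[h^2],$$
so $4\tau(1-\tau)\mu[h^2]\le\gamma^2\mu[e^2]$. In each case the error tends to zero below the stated threshold.

*Part (b), divergence.* We use zero rewards and uniform $\mu$. Reflecting the loss, $\ell(s)\mapsto\ell(-s)$, only negates the runs, so we may do so freely.

First let $\ell$ be Lipschitz, with $L_\pm=\lim_{s\to\infty}\ell(\pm s)/s$ and $L_+\ge L_-$. In the first two rows of the table, the threshold equals $L_-/(L_++L_-)$. If $\gamma$ exceeds it, choose $a$ with $1/\gamma<a<1+L_+/L_-$. Then choose $n$ so large that
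$$L_+\sum_{i=1}^{n-1}a^i>L_-a^n .$$
Let $\phi(i)=a^i$ and $1<\Lambda<\gamma a$. For $\theta>0$, the residual $T(\theta\phi)-\Lambda\theta\phi$ is a positive multiple of $\theta$ at each $i<n$ and a negative multiple of $\theta$ at $n$. As $\theta\to\infty$, the subgradients of the fitting loss at the coefficient $\Lambda\theta$ therefore tend to
$$\frac1n\Big(L_-a^n-L_+\sum_{i=1}^{n-1}a^i\Big)<0 .$$
So if $\theta_0$ is large enough, then $\theta_{k+1}\ge\Lambda\theta_k$ for all $k$.

For the expectile loss we may assume $\tau>1/2$. Put $g=2\sqrt{\tau(1-\tau)}$, $a=\sqrt{(1-\tau)/\tau}$, and $y_i=a^{|i|}$ for $i\in\mathbb Z$. Then $gy_{i+1}-y_i$ equals $(2\tau-1)y_i$ for $i<0$ and $-(2\tau-1)y_i$ for $i\ge0$. Hence
$$\sum_i\ell'(gy_{i+1}-y_i)\,y_i=2(2\tau-1)\,\frac{\tau a^2-(1-\tau)}{1-a^2}=0 .$$
Take $g<g'<\gamma$. Replacing $g$ by $g'$ makes the sum strictly positive. It stays positive when $y$ is restricted to $|i|\le n$ and closed into a cycle, provided that $n$ is large. With this restriction as $\phi$, positive homogeneity gives $\theta_{k+1}\ge(\gamma/g')\theta_k$ whenever $\theta_k>0$. ∎
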